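# Quasiconvex Rational Functions: Asymptotic Rigidity, a Frank–Wolfe Theorem and the Complexity of Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the qx-asymptotic function of every rational function that has no real poles and is quasiconvex on the whole space. Such a function attains its infimum on each polyhedron on which it is bounded below. If it is convex, or if its degree is fixed and its denominator is at least one on the polyhedron, it can be minimized to any accuracy in polynomial time. Convexity on a half-space is not enough. We construct convex quotients of a polynomial of degree twelve by a power of one variable whose approximate minimizers are all doubly exponentially large, and we show that approximating the optimal value of such quotients is PosSLP-hard.

**Keywords** Asymptotic functions · Quasiconvexity · Fractional programming · Frank–Wolfe theorem · Computational complexity

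**Mathematics Subject Classification** 90C25 · 90C26 · 90C32 · 90C60

## 1 Introduction

Two questions precede the solution of a minimization problem on an unbounded set: whether a minimizer exists, and how far away it can be. Asymptotic analysis addresses the first. The second often decides whether the problem can be solved efficiently.

For polynomials, much is known. The existence theorem of Frank and Wolfe [2] has been extended to convex polynomials [3] and to quasiconvex polynomials [4]. Martínez-Legaz, Noll and Sosa [5] identified the convex feasible sets on which such extensions hold. The second question was answered for convex polynomials by Slot, Steurer and Wiedmer [6]. They proved a singly exponential bound on the norm of a minimizer over a polyhedron, and deduced a polynomial-time algorithm.

Rational functions appear to be different. Hadjisavvas, Lara and Martínez-Legaz [1] introduced the qx-asymptotic function $f^{qx}$, which records the values of a quasiconvex function at infinity. It takes at most two values when $f$ is convex. For a quotient of two affine functions on a half-space it can take a continuum of values [1, Example 4.2], and the infimum need not be attained. The positive results known to us concern quotients with a special structure, such as affine ones [7] or convex polynomials divided by concave ones [8].

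In this paper we show that this behavior comes from the half-space. A rational function with a finite limit at one end of a line has the same limit at the other end, and quasiconvexity on the whole space then makes $f^{qx}$ rigid. Let $f=p/q$, with $q>0$ on $\mathbb R^n$, be quasiconvex on $\mathbb R^n$, and let $P$ be a polyhedron. We assume no convexity property of $p$ or $q$ separately.

- The function $f^{qx}$ takes at most two values, and $f$ attains its infimum on $P$ whenever it is finite. More generally, we characterize the pairs of closed convex sets (feasible set, domain of quasiconvexity) for which attainment always holds.
- For rational data, if $f$ is convex or has fixed degree, then boundedness from below on $P$ is decidable in polynomial time. In the bounded case, some minimizer has singly exponential norm.
- If $f$ is convex, or has fixed degree and $q\ge1$ on $P$, an $\varepsilon$-minimizer can be computed in polynomial time. For arbitrary degree and $q\geq 1$ on $P$, any attainable target value can be reached within $\varepsilon$ in polynomial time.

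The convex case contains the solution bound and the algorithmic result of [6].

We also prove two negative results. If $f$ is convex only on a half-space, the solution bound fails already in degree twelve, and approximating the optimal value is PosSLP-hard. The same hardness holds for functions that are quasiconvex on $\mathbb R^n$ if the condition $q\ge 1$ is dropped.

Section 2 collects the tools. Section 3 describes $f^{qx}$ and makes the description quantitative. Section 4 contains the existence, complexity and hardness theorems.

## 2 Preliminaries and Basic Definitions

We use the Euclidean scalar product and norm. For a nonempty closed convex set $K\subseteq\mathbb R^n$, we write $K^\infty$ for its asymptotic cone and $\operatorname{lin}K:=K^\infty\cap(-K^\infty)$. Standard facts on these cones are in [10].

A function $f$ is *rational on* $K$ if $f=p/q$, where $p,q$ are real polynomials and $q>0$ on $K$. Its degree is $d:=\max\{\deg p,\deg q\}$. We set $f:=+\infty$ outside $K$, but $\sup f$ always means the supremum over $K$. Put $S_\lambda(f):=\{x:f(x)\le\lambda\}$. The function is *quasiconvex on* $K$ if all these sets are convex. In that case [1, Definition 3.1 and Proposition 3.2],

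$$f^{qx}(u):=\inf\{\lambda: u\in (S_\lambda(f))^\infty\}=\inf_{x}\lim_{t\to+\infty}f(x+tu). \tag{1}$$

By [1, Proposition 4.3], the closed convex cone

$$C(f):=\{u: f^{qx}(u)=\inf f\}$$

consists of the directions along which $f$ is nonincreasing from every point of $K$. When $K=\mathbb R^n$, we put

$$L(f):=C(f)\cap(-C(f))=\{u:\langle\nabla f(x),u\rangle=0,\ \forall x\}.$$

We shall often use the first-order property of quasiconvex functions:

$$\lambda\le f(x)\ \Longrightarrow\ S_\lambda(f)\subseteq H(x):=\{z:\langle\nabla f(x),z-x\rangle\le0\}. \tag{2}$$

**Lemma 2.1** *Let $f$ be rational, quasiconvex and nonconstant on an affine subspace $X$. Then $f$ has no maximizer on $X$. Moreover, for every $x\in X$ and every basis $(v_i)$ of $X-x$, the function $f$ is nonconstant on one of the lines $x+\mathbb Rv_i$.*

*Proof* If $x$ is a maximizer, quasiconvexity gives
$$(f(x+w)-f(x))(f(x-w)-f(x))=0,\quad\forall w\in X-x.$$
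Rational functions form a field, so one factor vanishes identically and $f$ is constant. If $f$ were constant on all the lines $x+\mathbb Rv_i$, the convex set $S_{f(x)}(f)$ would contain $X$, and $x$ would be a maximizer. □

The next lemma says that a rational function behaves like a monomial on some long symmetric pair of intervals. It is an elementary estimate in the spirit of Newman's lower bound in rational approximation [12].

**Lemma 2.2** *Let $\psi\ne0$ be a quotient of real univariate polynomials of degree at most $d$. Let $t_0>0$ and $T\ge1$. There are $s$ with $t_0\le s\le Ts\le(4T)^{2d+1}t_0$ and an integer $k$ such that $\psi(-s)/\psi(s)$ has the sign of $(-1)^k$ and*
$$16^{-d}T^k\le\psi(Ts)/\psi(s)\le16^dT^k.$$

*Proof* The function $\psi$ has at most $2d$ complex zeros and poles $a$, counted with multiplicity. Hence, for some $j\in\{0,\dots,2d\}$, no $|a|$ lies in $](4T)^jt_0,(4T)^{j+1}t_0[$. Put $s:=2(4T)^jt_0$. Then

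$$\psi(t)=c\,t^k\prod_{|a|\le s/2}(1-a/t)^{\pm1}\prod_{|a|\ge2Ts}(1-t/a)^{\pm1}$$

for some real $c\neq0$ and some integer $k$. For real $t$ with $s\le|t|\le Ts$, each factor in the products has modulus in $[1/2,2]$. Factors with real $a$ are positive, and the others occur in conjugate pairs. Thus $4^{-d}\le\psi(t)/(ct^k)\le4^d$, which gives both assertions. □

For complexity statements, we use the Turing model and the sparse encoding of [6]. An *instance* consists of integer polynomials $p,q$ and a nonempty rational polyhedron $P=\{x:Ax\le b\}$. Nonzero coefficients are written in binary and exponents in unary. Positivity, convexity and quasiconvexity are promises, which the algorithms need not verify.

We write $\mathrm{poly}$ for a quantity bounded by a polynomial in the length of the instance. In statements about fixed degree, this polynomial may depend on the degree. A rational number, vector or matrix is *short* if its bit length is $\mathrm{poly}$. A polyhedron is *short* if it is defined by short inequalities, however many. The following facts are standard; for the first two, see [11, Chapters 3 and 10].

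- **(F1)** A nonempty short polyhedron contains a short point. If it is bounded, it lies in a ball of radius $2^{\mathrm{poly}}$ about the origin. Its images under short linear maps are short. Finite values of linear programs with short data are short.
- **(F2)** If $P$ is short, $z\in P$, and the subspace $M$ has a short basis, then $P\cap(z+M)$ contains a point of norm at most $2^{\mathrm{poly}}(1+\operatorname{dist}(z,M))$. This is Cramer's rule applied to a minimal face.
- **(F3)** If a univariate rational function with short coefficients and degree $\mathrm{poly}$ is positive for all large $t$, it is positive for all $t\ge2^{\mathrm{poly}}$. This is Cauchy's root bound.
- **(F4)** A nonzero polynomial of degree at most $D$ cannot vanish on a whole translate of $\{0,\dots,D\}^n$.

Values and gradients of $f$ at rational points are computable in polynomial time. So is a basis of $L(f)$, because this subspace is given by the linear conditions $q\langle\nabla p,u\rangle-p\langle\nabla q,u\rangle\equiv0$.

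Finally, we recall the problem PosSLP [9]. Its input is a program $v_0=1$, $v_j=v_a\circ v_b$ for $j=1,\dots,m$, where $a,b<j$ and $\circ\in\{+,-,\times\}$ depend on $j$. The question is whether $v_m>0$. This problem is not known to belong to NP.

## 3 The qx-Asymptotic Function of a Rational Function

### 3.1 Structure and Properties

**Theorem 3.1** *Let $f$ be rational and quasiconvex on a closed convex set $K$. Let $u\in\operatorname{lin}K$ satisfy $f^{qx}(u)<\sup f$. Then one of the following holds:*

(a) *$f(x+tu)=f(x)$ for all $x\in K$ and $t\in\mathbb R$;*

(b) *$f(x+tu)\to-\infty$ as $t\to+\infty$, for all $x\in K$.*

*Proof* Put $l(x):=\lim_{t\to+\infty}f(x+tu)$.

Suppose first that $-\infty<l(x_0)<\sup f$ for some $x_0\in K$. By rationality, $f(x_0+tu)$ has the same limit as $t\to-\infty$. By quasiconvexity, $f\le l(x_0)$ on $x_0+\mathbb Ru$. If $x\in K$ and $f(x)>l(x_0)$, it follows that $\pm u\in(S_{f(x)}(f))^\infty$. Thus $x$ maximizes $f$ on $x+\mathbb Ru$, and $f$ is constant on that line by Lemma 2.1. The set of such points $x$ contains a nonempty open subset of the affine hull of $K$. The polynomial identity $p(x+tu)q(x)=p(x)q(x+tu)$ therefore holds on that affine hull, which proves (a).

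Suppose now that no such $x_0$ exists. Choose $\lambda$ with $f^{qx}(u)<\lambda<\sup f$. Then
$$l(x)\le\max\{\lambda,f(x)\},\quad\forall x\in K. \tag{3}$$
Hence $l(x)=-\infty$ for $x$ in the nonempty set $S_\lambda(f)$. For such $x$, the limit as $t\to-\infty$ is also infinite, and quasiconvexity forces it to be $+\infty$. So $\sup f=+\infty$. Now (3) gives $l(x)<\sup f$ for every $x\in K$, and (b) follows. □

On the whole space, there is essentially at most one direction of type (b). A related parity phenomenon for polynomials of odd degree appears in [13].

**Theorem 3.2** *Let $f$ be rational, quasiconvex and nonconstant on $\mathbb R^n$. Then*
$$f^{qx}(u)=\begin{cases}\inf f,&u\in C(f),\\ \sup f,&u\notin C(f).\end{cases}$$
*Either $C(f)=L(f)$, or $C(f)=L(f)+\mathbb R_+e$ for a vector $e$ such that $f(x+te)\to-\infty$ as $t\to+\infty$ for all $x$. For instances of fixed degree, this description is computable in polynomial time.*

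*Proof* The formula follows from (1) and Theorem 3.1.

*Normalization.* Let $\pi$ be the projection along $L(f)$ onto a complementary coordinate subspace. Since $f=f\circ\pi$, we may restrict $f$ to that subspace and assume $L(f)=\{0\}$.

If $v\ne0$ and $f(tv)$ has a finite limit $s$, the first part of the preceding proof shows that $s=\sup f$. Apply this to a coordinate vector $v$. If the limit is infinite, then $\sup f=+\infty$, as in that proof. If it is finite, then $f<s$ by Lemma 2.1, and we replace $f$ by $1/(s-f)=q/(sq-p)$. This increasing transformation preserves quasiconvexity, $C(f)$ and minimizers, and does not raise the degree. It produces a positive function that is unbounded above. Thus we may assume

$$L(f)=\{0\},\qquad |f(tv)|\to\infty\ \text{ as } t\to+\infty,\quad\forall v\ne0. \tag{4}$$

*A chain of subspaces.* Let $V_0$ be the whole space. Given $V_j\ne\{0\}$, let $p_j,q_j$ be the homogeneous parts of highest degree of $p|_{V_j}$ and $q|_{V_j}$. Put $F_j:=p_j/q_j$ and $k_j:=\deg p_j-\deg q_j$. Call $v\in V_j$ *regular* if $p_j(v)q_j(v)\ne0$. For regular $v$ and $u\in V_j$, as $t\to+\infty$,

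$$t^{-k_j}f(tv)\to F_j(v),\qquad t^{1-k_j}\langle\nabla f(tv),u\rangle\to\langle\nabla F_j(v),u\rangle, \tag{5}$$

where $\nabla F_j$ is the gradient within $V_j$. By (4), $1\le k_j\le d$.

Suppose that $k_j$ is odd. By (1) and (5), one of $\pm v$ lies in $C(f)$ for each regular $v$. By density, $V_j\subseteq C(f)\cup(-C(f))$. These two closed cones meet only at $0$, so $V_j\setminus\{0\}$ is disconnected. Hence $V_j=\mathbb Re$ with $f(te)\to-\infty$, and we stop. This case cannot occur if $f$ was replaced by a positive function above.

Suppose that $k_j$ is even. Then $F_j(v)>0$ for regular $v$, since $f$ cannot tend to $-\infty$ at both ends of a line. Define
$$V_{j+1}:=\{u\in V_j:\langle\nabla F_j,u\rangle\equiv0\}.$$
If $u\in C(f)\cap V_j$, then (5) gives $\langle\nabla F_j(v),u\rangle\le0$ for all regular $v$. This expression is odd in $v$, so it vanishes. Therefore $C(f)\cap V_j\subseteq V_{j+1}$. We stop if $V_{j+1}=\{0\}$.

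Otherwise, we claim that $k_{j+1}<k_j$. Let $u\in V_{j+1}$, and let $v$ be regular in $V_j$. For small $\varepsilon>0$, the points $u\pm\varepsilon v$ are regular in $V_j$, and $F_j(u\pm\varepsilon v)=\varepsilon^{k_j}F_j(v)$. Since $f(tu)\le\max_\pm f(t(u\pm\varepsilon v))$, we obtain
$$\limsup_{t\to+\infty}t^{-k_j}f(tu)\le0,\quad\forall u\in V_{j+1}.$$
Whatever the parity of $k_{j+1}$, the function $F_{j+1}$ is positive at some regular point. The claim now follows from (5).

The chain thus ends at some $V_r$ with $r\le d$, and $C(f)\subseteq V_r$. Either $V_r=\{0\}$, or $V_r=\mathbb Re$ and $C(f)=\mathbb R_+e$. In the second case, Theorem 3.1(b) holds for $e$.

For fixed $d$, each step requires substituting a basis of $V_j$ in $p,q$ and solving a linear system. There are at most $d+1$ steps, so the total time is polynomial. □

*Example 3.1* The function $\|x\|^2/(1+\|x\|^2)$ has $C(f)=\{0\}$, and $f^{qx}$ takes the values $0$ and $1$. The convex function $x_1^4/(1+x_1^2)-x_2$ has $C(f)=\mathbb R_+(0,1)$. The convex algebraic function $\sqrt{1+t^2}-t$ satisfies neither alternative of Theorem 3.1 for $u=1$, so rationality is essential.

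### 3.2 Quantitative Estimates

In this subsection, the functions come from instances and are rational on $\mathbb R^n$. The first estimate is a finite form of Theorem 3.1: a segment on which $f$ stays between two levels cannot be very long, except in the directions of $L(f)$.

**Proposition 3.1** *Let $f$ be quasiconvex and nonconstant on $\mathbb R^n$, and let $x_0$ be short. If $\lambda\le f\le f(x_0)$ on a segment $[x_0,z]$, then*
$$\operatorname{dist}(z,L(f))\le2^{\mathrm{poly}}(1+|\lambda|)^{4d+2}.$$

*Proof* Put $\beta:=f(x_0)$. By Lemma 2.1, $t\mapsto f(x_0+tv)$ is nonconstant for some coordinate vector $v$. By quasiconvexity, after changing the sign of $v$ if necessary, it is at least $\beta$ for $t\geq0$. Its derivative has fewer than $2d$ zeros. Hence there is a short point $x'$ with $f(x')\ge\beta$ and $\nabla f(x')\ne0$.

By (2), $f>\beta$ outside $H(x')$. This open half-space contains a short translate of $\{0,\dots,2d\}^n$. By (F4), applied to $q^2\langle\nabla f,u\rangle$, the gradients on this grid span $L(f)^\perp$. We obtain short points $x_1,\dots,x_m$ and a short $\gamma>0$ such that $f(x_i)\ge\beta+2\gamma$ and the vectors $g_i:=\nabla f(x_i)$ form a basis of $L(f)^\perp$.

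Set $w:=z-x_0$, $\varphi(t):=f(x_0+tw)$, and
$$\kappa:=\frac{\beta-\lambda+3\gamma}{\gamma},\qquad T:=2\cdot16^d\kappa^2,\qquad\theta:=(4T)^{-2d-1}.$$
We claim that $\varphi(-t)\le\beta+2\gamma$ for some $t\in[\theta,1]$. Otherwise, the function
$$\psi:=\frac{\varphi-\beta-\gamma}{\varphi-\lambda+\gamma}$$
maps $[\theta,1]$ into $[-\kappa,-1/\kappa]$ and is positive on $[-1,-\theta]$. Apply Lemma 2.2 with $t_0=\theta$. The signs show that $k$ is odd. Hence $\psi(Ts)/\psi(s)$ is at least $2\kappa^2$ or at most $1/(2\kappa^2)$. But this ratio lies in $[\kappa^{-2},\kappa^2]$, a contradiction.

For this $t$, both $x_0+w$ and $x_0-tw$ lie in every $H(x_i)$, by (2). Therefore
$$|\langle g_i,w\rangle|\le\theta^{-1}|\langle g_i,x_i-x_0\rangle|,\quad i=1,\dots,m.$$
The result follows, since $(g_i)$ is a short basis of $L(f)^\perp$ and $\theta^{-1}\le2^{\mathrm{poly}}(1+|\lambda|)^{4d+2}$. □

For convex functions, parity also gives superlinear growth.

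**Proposition 3.2** *Let $g$ be convex on $\mathbb R^n$, with $g\ge0=g(0)$. For every short $\Gamma>0$, there is $R\le2^{\mathrm{poly}}$ such that*
$$g(x)\ge\Gamma\,(\operatorname{dist}(x,L(g))-R),\quad\forall x\in\mathbb R^n.$$

*Proof* We may assume $g\not\equiv0$. By (F4), there is a short $x_0$ with $\gamma:=g(x_0)>0$. Proposition 3.1, with $\lambda=0$, gives a positive $t_0\le2^{\mathrm{poly}}$ such that $g(z)>\gamma$ whenever $\operatorname{dist}(z,L(g))\ge t_0$.

Fix a unit vector $u\perp L(g)$ and put $\psi(t):=g(tu)$. The quotient $\psi(t)/t$ is nondecreasing for $t>0$. Apply Lemma 2.2 with $T:=16^d(2+\Gamma t_0/\gamma)$. Since $\psi\ge0$, the integer $k$ is even. Since $\psi(Ts)/\psi(s)\ge T>16^d$, it is positive. Thus $k\ge2$, and
$$\frac{\psi(Ts)}{Ts}\ge16^{-d}T\,\frac{\psi(s)}{s}\ge16^{-d}T\,\frac{\gamma}{t_0}\ge\Gamma.$$
Hence $\psi(t)\ge\Gamma t$ for $t\ge R:=(4T)^{2d+1}t_0$. Together with $g\ge0$, this proves the estimate. □

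For quasiconvex functions of fixed degree, we use the chain of subspaces instead.

**Proposition 3.3** *Let $f$ be quasiconvex on $\mathbb R^n$, have fixed degree and satisfy* (4). *Let $Q$ be a short polyhedron with $Q^\infty\cap C(f)=\{0\}$. If $\lambda$ is short and $Q\cap S_\lambda(f)\neq\emptyset$, then this set is contained in a bounded short polyhedron.*

*Proof* We keep the notation of the proof of Theorem 3.2. For $j=r,\dots,0$, we construct a short polyhedron $Q_j\supseteq Q\cap S_\lambda(f)$ with $Q_j^\infty\cap V_j=\{0\}$. Then $Q_0$ is bounded.

If $V_r=\{0\}$, take $Q_r:=Q$. Otherwise, $V_r=\mathbb Re$ and $f(-te)\to+\infty$. By (F3), there is a short $t$ with $f(-te)>\lambda$ and $\langle\nabla f(-te),-e\rangle>0$. Take $Q_r:=Q\cap H(-te)$. Its asymptotic cone contains neither $e$ nor $-e$.

Suppose that $Q_{j+1}$ has been constructed, and let $b_l$ be the outer normals in its short description. For $u\in V_j\setminus V_{j+1}$, the polynomial $p_jq_j^3\langle\nabla F_j,u\rangle$ is nonzero. By (F4), there are short regular points $v_i\in V_j$ such that the vectors $a_i:=\nabla F_j(v_i)$ span $V_j\cap V_{j+1}^\perp$. The function
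$$\chi(u):=\max\Big\{\max_l\langle b_l,u\rangle,\ \max_i|\langle a_i,u\rangle|\Big\}$$
is therefore positive on $V_j\setminus\{0\}$. Its minimum over the intersection of $V_j$ with a facet of $[-1,1]^n$ is the value of a linear program. By (F1), there is a short $\delta>0$ with $\chi(u)\ge\delta\|u\|$ on $V_j$.

Let $\Pi$ be the orthogonal projection onto $V_j$. Since $k_j$ is even, (5) and (F3) give a short $t>0$ such that, for all $i$ and both signs,
$$f(\pm tv_i)>\lambda,\qquad\|t^{1-k_j}\Pi\nabla f(\pm tv_i)\mp a_i\|^2<\delta^2.$$
Let $Q_j$ be the intersection of $Q_{j+1}$ with all the sets $H(\pm tv_i)$. It contains $Q\cap S_\lambda(f)$ by (2). A nonzero $u\in Q_j^\infty\cap V_j$ would satisfy $\chi(u)<\delta\|u\|$, which is impossible.

Each step increases bit lengths polynomially, and the number of steps is at most the fixed degree. □

## 4 Applications in Optimization

### 4.1 Existence of Minimizers and Closedness of Images

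For polynomials that are quasiconvex on a convex feasible set, attainment is governed by the closedness of the linear images of that set [5, Theorem 1]. For rational functions, exactly one further condition is needed, and it is detected by linear fractional functions.

**Theorem 4.1** *Let $P\subseteq K$ be nonempty closed convex sets. The following assertions are equivalent.*

(a) *Every function that is rational and quasiconvex on $K$, and bounded below on $P$, attains its infimum on $P$.*

(b) *The set $F(P)+\mathbb R^m_+$ is closed for every $F=(f_1,\dots,f_m)$ whose components are rational and quasiconvex on $K$.*

(c) *All linear images of $P$ are closed, and the projection of $P$ onto $(\operatorname{lin}K)^\perp$ is bounded.*

*In particular,* (a) *and* (b) *hold when $K=\mathbb R^n$ and $P$ is a polyhedron.*

*Proof* (b) ⇒ (a): Take $m=1$.

(a) ⇒ (c): Applying (a) to the functions $\|Tx-b\|^2$ shows that $T(P)$ is closed for every linear map $T$. The set $K_0:=K\cap(\operatorname{lin}K)^\perp$ contains no line. Hence there is $a\perp\operatorname{lin}K$ such that $\langle a,\cdot\rangle$ has bounded sublevel sets on $K_0$. Choose $\beta$ with $\langle a,x\rangle+\beta\ge1$ on $K$. The function $1/(\langle a,x\rangle+\beta)$ is convex on $K$, so it attains its infimum on $P$. Thus $\langle a,\cdot\rangle$ is bounded above on $P$, and the projection of $P$ is bounded.

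(c) ⇒ (b): We use induction on $m$, for all $P$ satisfying (c), as is customary for polynomial systems [3,4]. The case $m=0$ is trivial. Let $b$ lie in the closure of $F(P)+\mathbb R^m_+$. We must find $x\in P$ with $F(x)\le b$. A constraint with $b_i\ge\sup f_i$ can be discarded. So we may assume that $b_i+\varepsilon_0<\sup f_i$ for all $i$ and some $\varepsilon_0>0$.

Let $M$ be the subspace of directions in $\operatorname{lin}K$ along which every $f_i$ is constant. The set $P+M$ is contained in $K$, satisfies (c), and has the same image under $F$. We may therefore assume $P=P+M$. For $0<\varepsilon\le\varepsilon_0$, the sets
$$D_\varepsilon:=\{x\in P\cap M^\perp: f_i(x)\le b_i+\varepsilon,\ \forall i\}$$
are nonempty, closed and convex. If $D_{\varepsilon_0}$ is bounded, they have a common point, and we are done.

Otherwise, take $0\ne u\in D_{\varepsilon_0}^\infty$. Then $u\in P^\infty\subseteq\operatorname{lin}K$, and $f_i^{qx}(u)<\sup f_i$ for every $i$. Let $J$ be the set of indices for which Theorem 3.1(b) holds. The other functions are constant along $u$, and $J\ne\emptyset$ because $u\notin M$. By induction, some $x\in P$ satisfies the constraints outside $J$. Then $x+tu$ satisfies all the constraints for large $t$. □

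*Remark 4.1* By (b), a feasible program with finite value has a solution whenever its objective and its finitely many inequality constraints are rational and quasiconvex on $\mathbb R^n$. No constraint qualification or coercivity is required.

### 4.2 Solution Bounds and Polynomial-Time Minimization

**Theorem 4.2** *Consider instances in which $f$ is rational and quasiconvex on $\mathbb R^n$.*

(a) *Every nonempty set $P\cap S_\lambda(f)$ contains a point of norm at most $2^{\mathrm{poly}}(1+|\lambda|)^{4d+2}$.*

(b) *Suppose that $f$ is convex on $\mathbb R^n$, or that the degree is fixed. Then one can decide in polynomial time whether $f$ is bounded below on $P$. If it is, $f$ has a minimizer on $P$ of norm at most $2^{\mathrm{poly}}$.*

*Proof* Let $x_0\in P$ be short. We may assume that $f$ is nonconstant.

(a) If $f(x_0)\le\lambda$, there is nothing to prove. Otherwise, move from $x_0$ towards a point of $P\cap S_\lambda(f)$, and stop at the first point $z$ with $f(z)=\lambda$. Proposition 3.1 applies to $[x_0,z]$. Now use (F2) with $M=L(f)$.

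(b) Suppose first that $f$ is convex. As in [6], we separate a linear part and use Farkas' lemma. Put
$$c:=\nabla f(0),\qquad g(x):=f(x)-f(0)-\langle c,x\rangle,\qquad M:=L(g).$$
A linear program decides whether some $u\in M$ satisfies $Au\le0$ and $\langle c,u\rangle<0$. If so, $f$ is unbounded below on $P$.

If not, Farkas' lemma and (F1) give a short $y\ge0$ with $w:=c+A^\top y\in M^\perp$. Then
$$\langle c,x\rangle\ge-\langle y,b\rangle-\|w\|\operatorname{dist}(x,M),\quad\forall x\in P.$$
Proposition 3.2, with a short $\Gamma>\|w\|$, shows that $f\ge-2^{\mathrm{poly}}$ on $P$. The infimum is attained by Theorem 4.1, and it is at most $f(x_0)$. Apply (a) with $\lambda=\min_Pf$.

Suppose next that the degree is fixed, and compute $C(f)$ by Theorem 3.2. If $C(f)\neq L(f)$ and $P^\infty$ meets $e+L(f)$, then $f$ is unbounded below on $P$. This condition is tested by linear programming.

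Otherwise, the short polyhedron $Q:=\pi(P)$ has asymptotic cone $\pi(P^\infty)$, which meets $\pi(C(f))$ only at $0$. Apply Proposition 3.3 to the normalized function, taking for $\lambda$ its value at $\pi(x_0)$. By compactness, this function has a minimizer on $Q$ of norm at most $2^{\mathrm{poly}}$. We lift it to $P$ by (F2). □

To obtain an algorithm, we use the central-cut ellipsoid method [14, Theorem 3.2.1]. Let a closed convex set $D\subseteq\mathbb R^k$ lie in a ball of known radius. Suppose that an oracle, given rational $y$ and $\delta>0$, either asserts $\operatorname{dist}(y,D)\le\delta$ or returns a rational $c$ with
$$\|c\|_\infty=1,\qquad\langle c,x\rangle\le\langle c,y\rangle+\delta,\quad\forall x\in D. \tag{6}$$
Given $\nu>0$, the method finds, in oracle-polynomial time, either a point within distance $\nu$ of $D$ or an ellipsoid of volume at most $\nu$ containing $D$. We avoid vanishing gradients by cutting at nearby points, an idea used for quasiconvex polynomials in [15].

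**Theorem 4.3** *Consider instances in which $f$ is rational on $\mathbb R^n$ and either*

(i) *$f$ is convex on $\mathbb R^n$, or*

(ii) *$f$ is quasiconvex on $\mathbb R^n$ and $q\ge1$ on $P$.*

*Given rational numbers $\lambda$ and $\varepsilon\in\,]0,1[$, one can compute a rational $x\in P$ with*
$$f(x)\le\max\{\lambda,\inf\nolimits_Pf\}+\varepsilon$$
*in time polynomial in the bit lengths of the instance, $\lambda$ and $\varepsilon$.*

*In case* (i), *and in case* (ii) *with fixed degree, no target $\lambda$ is needed. In polynomial time, one can either detect that $\inf_Pf=-\infty$ or compute $x\in P$ with $f(x)\le\min_Pf+\varepsilon$.*

*Proof* Count $\lambda$ and $\varepsilon$ as part of the input. By Theorems 4.1 and 4.2, it suffices to minimize $f$ within $\varepsilon$ on $P_R:=P\cap[-R,R]^n$, for a known integer $R\le2^{\mathrm{poly}}$. Let $x^*$ be a minimizer on $P_R$. There is a known $\Lambda$, with $1\le\Lambda\le2^{\mathrm{poly}}$, such that
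$$f(x^*+\theta(x-x^*))\le f(x^*)+\theta\Lambda,\quad\forall x\in P_R,\ \forall\theta\in[0,1]. \tag{7}$$
In case (ii), this follows by bounding $\nabla f=(q\nabla p-p\nabla q)/q^2$ on $P_R$. In case (i), it follows from convexity, since $f$ is bounded above on the cube by its values at the vertices, and below by its tangent plane at $0$.

Pass to rational coordinates on the affine hull of $P_R$, evaluating $f$ and its gradient by composition. Unless $P_R$ is a point, it becomes a polytope in some $\mathbb R^k$ with volume at least $2^{-\mathrm{poly}}$.

Answer a query $(y,\delta)$ as follows. If $y\notin\operatorname{int}P_R$, return the normalized outer normal of a nontrivial defining inequality that is active or violated at $y$. Otherwise, choose $\tau>0$ of polynomial bit length such that $2d\tau\le\delta$ and all the points
$$y+j\tau e_i,\qquad1\le i\le k,\quad1\le j\le2d,$$
lie in $P_R$, where the $e_i$ are the coordinate vectors. If the gradient vanishes at all of them, then $f$ is constant on the coordinate lines through $y$. By Lemma 2.1, $y$ is optimal, and we stop. If not, record one such point $y'$ with $\nabla f(y')\ne0$ and return $\nabla f(y')/\|\nabla f(y')\|_\infty$.

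Run the method with a short $\nu<(\varepsilon/\Lambda)^k\operatorname{vol}P_R$. All the answers are valid for $D=\emptyset$. So, unless we stop early, the method returns an ellipsoid of volume at most $\nu$ in polynomial time.

Let $\beta$ be the least value of $f$ at a recorded point, with $\beta:=+\infty$ if there is none. By (2), the same answers satisfy (6) for $D:=\{x\in P_R:f(x)\le\beta\}$. Hence $\operatorname{vol}D\le\nu$. If $\beta>f(x^*)+\varepsilon$, then (7) shows that $D$ contains $x^*+(\varepsilon/\Lambda)(P_R-x^*)$, whose volume exceeds $\nu$. Thus the best recorded point has the required accuracy. □

### 4.3 Sharpness of the Assumptions

Repeated squaring produces doubly exponential numbers, as in Khachiyan's semidefinite example (see [6]). Arithmetic circuits have also been encoded in semidefinite programs [16] and in fixed-point equations [17]. Our task is to carry out such an encoding with a single convex function of fixed degree.

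**Lemma 4.1** *Let $Q:\mathbb R^N\to\mathbb R^N$ be a homogeneous quadratic map with $\|Q(\xi)\|\le3\|\xi\|^2$. Put $\eta:=1/500$ and*
$$\Phi(\xi):=(1+\|\xi\|^2)\xi-\eta\,(e_1+Q(\xi)).$$
*Then $\Phi$ has a unique zero $\xi^*$, with $\|\xi^*\|\le2\eta$, and*
$$\|\Phi(\xi)\|\ge\tfrac12\|\xi-\xi^*\|. \tag{8}$$
*For all $\xi,w$, the vector $Z:=\Phi'(\xi)w$ satisfies $\|Z\|\ge\frac12\|w\|$ and*
$$\langle\Phi(\xi),\Phi''(\xi)[w,w]\rangle\ge-\min\{\tfrac18,\,16\|\Phi(\xi)\|\}\,\|Z\|^2. \tag{9}$$

*Proof* Put $\rho:=1+\|\xi\|^2\geq2\|\xi\|$ and $E:=\eta(e_1+Q)$. By polarization, the symmetric bilinear map associated with $Q$ has norm at most $3$. Hence
$$\|E\|\le3\eta\rho,\qquad\|E'w\|\le3\eta\rho\|w\|,\qquad\|E''[w,w]\|\le6\eta\|w\|^2.$$
Since $Z=\rho w+2\langle\xi,w\rangle\xi-E'w$, we have $\langle Z,w\rangle\ge\frac12\rho\|w\|^2$, and so $\|Z\|\ge\frac12\rho\|w\|$. In particular, the continuous map $\Phi$ is strongly monotone with modulus $1/2$. It therefore has a unique zero and satisfies (8). Taking $\xi=0$ in (8) gives $\|\xi^*\|\le2\eta$.

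Next,
$$\Phi''[w,w]=2\|w\|^2\xi+4\langle\xi,w\rangle w-E''[w,w].$$
Thus $\|\Phi''[w,w]\|\le4\rho\|w\|^2\le16\|Z\|^2$, which gives one bound in (9). The first two terms of $\Phi''[w,w]$ have nonnegative scalar product with $\xi$. Therefore
$$\langle\rho\xi-E,\Phi''[w,w]\rangle\ge-6\eta\rho\|\xi\|\|w\|^2-12\eta\rho^2\|w\|^2\ge-60\eta\|Z\|^2,$$
which gives the other bound. □

We use two choices of $Q$. In both, we put $\theta:=\eta/(1+\|\xi^*\|^2)\in\,]0,\eta]$, so that $\xi^*=\theta(e_1+Q(\xi^*))$.

*Repeated squaring.* For $Q(\xi):=(0,\xi_1^2,\dots,\xi_{N-1}^2)$, we obtain
$$\xi_N^*=\theta^{2^N-1}. \tag{10}$$

*Circuits.* Given a PosSLP instance, append operations replacing its output $v$ by $2v-1$. This preserves the answer, so we may assume $v_m\ne0$. Write $\xi=(z^0,\dots,z^m)$ with $z^j\in\mathbb R^{j+1}$. For $z=(z_0,\dots,z_{j-1})$, put
$$Q_j(z):=\begin{cases}(z_0z,\ z_0(z_a\pm z_b)),&\text{if }v_j=v_a\pm v_b,\\ (z_0z,\ z_az_b),&\text{if }v_j=v_av_b.\end{cases}$$
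Then $\|Q_j(z)\|\le3\|z\|^2$, so Lemma 4.1 applies to
$$Q(\xi):=(0,Q_1(z^0),\dots,Q_m(z^{m-1})).$$
By induction, the block $z^j$ of $\xi^*$ equals $\theta^{2^{j+1}-1}(v_0,\dots,v_j)$. In particular,
$$\operatorname{sign}\xi_N^*=\operatorname{sign}v_m\ne0. \tag{11}$$

**Theorem 4.4** *Consider the functions $f(x,y)=p(x,y)/y^9$, with $p$ a polynomial of degree $12$ with rational coefficients, that are nonnegative and convex on $\{y>0\}$ and coercive on $P:=\{y\ge1\}$.*

(a) *For each $n\ge2$, there is such a function of $n$ variables, of bit length polynomial in $n$, for which $\min_Pf=0$ and every point of $P$ with $f\le1/4$ has norm at least $2^{2^n}$.*

(b) *Within this class, distinguishing $\min_Pf=0$ from $\min_Pf\ge1$ is PosSLP-hard.*

*Proof* Take $\Phi$ as in Lemma 4.1. For $x\in\mathbb R^N$ and $y>0$, define
$$W:=y\,\Phi(x/y),\qquad G:=\|W\|^2,\qquad h:=G+32\,\frac{G+G^2}{y}.$$

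We first prove that $h$ is convex. Differentiate along a line with direction $(v,s)$, denoting these derivatives by dots. Put
$$\xi:=x/y,\qquad w:=v-s\xi,\qquad\omega:=s/y,\qquad Z:=\Phi'(\xi)w.$$
Then $\dot W=\omega W+Z$ and $\ddot W=\Phi''(\xi)[w,w]/y$. By (9),
$$\langle W,\ddot W\rangle\ge-\min\{\tfrac18,\,16\|W\|/y\}\,\|Z\|^2.$$
Since $\ddot G=2\|\dot W\|^2+2\langle W,\ddot W\rangle$, it follows that
$$y\ddot G\ge-32\|W\|\,\|Z\|^2. \tag{12}$$

For any twice differentiable $U$, we have $y\,(U/y)^{\cdot\cdot}=\ddot U-2\omega\dot U+2\omega^2U$. With $U=G$, this gives
$$y\,(G/y)^{\cdot\cdot}=2\|Z\|^2+2\langle W,\ddot W\rangle\ge\|Z\|^2. \tag{13}$$
Now put $a:=\langle W,\dot W\rangle$ and $b:=\omega G$. Then $G\|Z\|^2=G\|\dot W\|^2-2ab+b^2$ and $G\|\dot W\|^2\ge a^2$. With $U=G^2$, we obtain
$$\begin{aligned}
y\,(G^2/y)^{\cdot\cdot}&=8a^2-8ab+2b^2+4G\|\dot W\|^2+4G\langle W,\ddot W\rangle\\
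&\ge G\|Z\|^2+2a^2+(3a-b)^2+4G\langle W,\ddot W\rangle\ \ge\ \tfrac12G\|Z\|^2.
\end{aligned} \tag{14}$$
Combining (12)–(14),
$$y\ddot h\ge32\left(1-\|W\|+\tfrac12\|W\|^2\right)\|Z\|^2\ge0.$$
Hence $h$ is convex on $\{y>0\}$.

Set $f:=8h+2(x_N-1)^2$. The components of $y^2W$ are cubic forms. Thus $y^9f$ is a polynomial of degree $12$, computable from $Q$ in polynomial time. By (8),
$$f(x,y)\ge2\|x-y\xi^*\|^2+2(x_N-1)^2\ge(1-y\xi_N^*)^2. \tag{15}$$
So $f$ is coercive on $P$ whenever $\xi_N^*\ne0$.

If $\xi_N^*<0$, then $f\ge1$ on $P$. If $\xi_N^*>0$, then $f$ vanishes at the point $(\xi^*,1)/\xi_N^*$ of $P$. Together with (11), this proves (b).

For (a), take $N=n-1$ and use (10). By (15), the inequality $f\le1/4$ implies $y\ge\frac12\,500^{2^N-1}\ge2^{2^n}$. □

*Remark 4.2* By [1, Theorem 4.1], a proper lower semicontinuous quasiconvex function $f$ has a nonempty compact set of minimizers exactly when $f^{qx}(u)>f^{qx}(0)$ for all $u\ne0$. Testing this condition is PosSLP-hard for rational functions of fixed degree that are convex on a polyhedral domain. Indeed, restrict $h$ to $\{y\ge1,\ x_N\ge0\}$. It is coercive if $\xi_N^*<0$, and it vanishes on a ray if $\xi_N^*>0$.

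Finally, the condition $q\ge1$ cannot be removed from Theorem 4.3(ii), unless PosSLP is solvable in polynomial time.

**Theorem 4.5** *For functions of degree $12$ that are rational and quasiconvex on $\mathbb R^N$, and the half-space $P:=\{\xi_N\ge0\}$, distinguishing $\min_Pf\le-1/300$ from $\min_Pf\ge0$ is PosSLP-hard.*

*Proof* Use the circuit construction, and put
$$q(\xi):=\|\Phi(\xi)\|^2+\xi_N^4,\qquad f(\xi):=q(\xi)-\frac{\xi_N^4}{256\,q(\xi)}.$$
Since $\xi_N^*\ne0$, the polynomial $q$ is positive everywhere. By Lemma 4.1,
$$q''(\xi)[w,w]\ge\tfrac74\|Z\|^2\ge\tfrac7{16}\|w\|^2.$$
Solving a quadratic inequality for $q$, we see that $f(\xi)\le\lambda$ is equivalent to
$$q(\xi)-\psi(\xi_N)\le\lambda/2,\qquad\text{where }\ \psi(t):=\sqrt{\lambda^2/4+t^4/256}.$$
Direct differentiation gives $\psi''\le6/16$. Thus $q(\xi)-\psi(\xi_N)$ is convex for every $\lambda$, and $f$ is quasiconvex on $\mathbb R^N$.

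If $\xi_N^*>0$, then $\xi^*\in P$ and $f(\xi^*)=(\xi_N^*)^4-1/256<-1/300$. If $\xi_N^*<0$, then (8) gives $q\ge\xi_N^2/4$ on $P$, so $f\ge0$ there. The result follows from (11). □

## 5 Conclusions

A rational function without real poles that is quasiconvex on the whole space has a qx-asymptotic function with at most two values. This rigidity yields a Frank–Wolfe theorem and, under the hypotheses of Theorem 4.3, polynomial-time minimization over polyhedra. On a half-space, attainment can fail for linear fractional functions, and singly exponential solution bounds can fail even for coercive convex functions of fixed degree.

One case is not settled here. For nonconvex quasiconvex functions of unrestricted degree, our bound on a minimizer depends on the magnitude of the optimal value. We do not know whether boundedness from below can be decided in polynomial time in that case.

## References

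1. Hadjisavvas, N., Lara, F., Martínez-Legaz, J.E.: A quasiconvex asymptotic function with applications in optimization. J. Optim. Theory Appl. 180, 170–186 (2019)
2. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. 3, 95–110 (1956)
3. Belousov, E.G., Klatte, D.: A Frank–Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. 22, 37–48 (2002)
4. Bank, B., Mandel, R.: Parametric Integer Optimization. Akademie-Verlag, Berlin (1988)
5. Martínez-Legaz, J.E., Noll, D., Sosa, W.: Non-polyhedral extensions of the Frank-and-Wolfe theorem. arXiv:1805.03451 (2018)
6. Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)
7. Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Quart. 9, 181–186 (1962)
8. Yang, C., Jiao, L., Lee, J.H.: The Charnes–Cooper transformation and fractional programs with convex polynomials. arXiv:2510.16400 (2025)
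9. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM J. Comput. 38, 1987–2006 (2009)
10. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
11. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
12. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. 11, 11–14 (1964)
13. Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., Tsitsiklis, J.N.: NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. 137, 453–476 (2013)
14. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
15. Heinz, S.: Complexity of integer quasiconvex polynomial optimization. J. Complexity 21, 543–556 (2005)
16. Tarasov, S.P., Vyalyi, M.N.: Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math. 156, 2070–2078 (2008)
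17. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. 39, 2531–2597 (2010)
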